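# Telescoping Fictitious Play: Exponential Convergence with Fixed Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Fictitious play and its anticipatory variant compute best responses to mixtures of earlier best responses, using weights that are fixed before the game is known. The fastest published rate we know for such a method is $O(t^{-1})$, and it holds only on special classes of games. This paper shows that fixed weights suffice for exponential convergence. We give one array of weights under which exploitability decays exponentially in every two-player zero-sum game, whatever the tiebreaking. When the equilibrium is unique, the number of best responses needed for accuracy $\epsilon$ is $\log(1/\epsilon)$ times a polynomial in the size and condition number of the game. A second array approaches Nash equilibrium exponentially fast in almost every finite game, with general-sum payoffs and any number of players. No array is faster than exponential.

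## 1 Introduction

In fictitious play (FP), each player repeatedly best responds to the average of the others' past strategies (Brown, 1951). The averages converge to equilibrium in two-player zero-sum games (Robinson, 1951), sometimes very slowly. In general-sum games they can cycle forever (Shapley, 1964).

FP remains attractive for large games because it asks so little of them. A new policy is trained against opponents drawn from the earlier policies, and the distribution of that draw, called the *opponent sampler*, is known in advance. No payoffs are recorded and no policies are compared. Methods that choose opponents adaptively, by contrast, typically estimate and solve a game between the policies found so far (Lanctot et al., 2017; Liu et al., 2022).

Cloud, Wang and Kerr (2022) showed that the choice of a fixed sampler matters. Their anticipatory fictitious play (AFP) differs from FP only in its sampler, yet it attains the rate $O(t^{-1})$ on certain cyclic and transitive games. This is the best that a uniform average can do. Their work raises a broader question: how good can a fixed sampler be?

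We answer this question up to the constant in the exponent. We introduce *telescoping fictitious play* (TFP), a fixed sampler whose estimate is a sum of corrections with geometrically decreasing weights. We prove that TFP converges exponentially in every two-player zero-sum game, with a polynomial time constant when the equilibrium is unique. We then construct a fixed sampler that converges exponentially in almost every finite game.

These results concern what is possible with exact best responses. Our polynomial has high degree, and we have no bound on the constants in the general-sum case. We do not claim that either sampler is practical.

### 1.1 Related work

Daskalakis and Pan (2014) showed that FP can be very slow under adversarial tiebreaking. Wang (2025) and Abernethy, Lazarsfeld and Wibisono (2026) obtained slow examples without ties, the latter with arbitrarily small polynomial exponents. Besides the results for AFP, an $O(t^{-1})$ rate is known for optimistic FP on $2\times2$ games with a unique interior equilibrium (Lazarsfeld et al., 2025).

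Li and Tewari (2018) proved that responding to a random subsample of the history has regret of order $\sqrt t$, up to logarithms. Our polynomial subroutine is a derandomized version of their Littlewood–Offord argument.

Exponential rates are known for gradient methods (Gilpin, Peña and Sandholm, 2012; Wei et al., 2021). Reaching high precision through many rough solves is the classical idea of iterative refinement (see Gleixner, Steffy and Wolter, 2016), which we borrow. However, these methods read payoff vectors and adjust individual probabilities. A fixed sampler can do neither.

In general-sum games, Shamma and Arslan (2005) showed that anticipation can stabilize some mixed equilibria. Toonsi and Shamma (2023) showed that no linear higher-order gradient play does so in all games. Germano and Lugosi (2007) and Foster and Hart (2018) gave procedures that approach Nash equilibria in generic or arbitrary games. Those procedures test regrets or form forecasts that depend nonlinearly on the data, whereas ours uses a predetermined weighted average.

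Our general-sum proof uses a variant of minimal curb sets (Basu and Weibull, 1991; Hurkens, 1995). It also adapts two ideas from universal algebra: the independence of primal algebras (Foster, 1955) and interpolation by near-unanimity operations (Baker and Pixley, 1975).

## 2 Preliminaries

Let $V$ be the set of pure strategy profiles of a finite game, $\Delta(V)$ the distributions on $V$, and $e_a$ the point mass at $a$. The marginals of $\sigma\in\Delta(V)$ form a mixed profile $\bar\sigma$. We write $\mathrm{BR}(\sigma)$ for the set of pure profiles in which every player best responds to $\bar\sigma$. Thus $\bar\sigma$ is a Nash equilibrium exactly when $\sigma$ is supported on $\mathrm{BR}(\sigma)$.

A two-player zero-sum (2p0s) game is a matrix $A\in[0,1]^{m\times n}$. The normalization does not affect best responses. Define
$$M_{(i,j),(i',j')}=A_{ij'}-A_{i'j},\qquad g(\sigma)=\max M\sigma .$$
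If $\bar\sigma=(x,y)$, then $g(\sigma)=\max Ay-\min x^\top A$. This is the *gap*, the sum of the players' exploitabilities. Moreover, $\mathrm{BR}(\sigma)=\arg\max M\sigma$.

The matrix $M$ is skew-symmetric with entries in $[-1,1]$. We extend $g$ and $\mathrm{BR}$ to nonnegative vectors by the same formulas. Rescaling a vector does not change its best responses, and $g(z)\ge0$ because $z^\top Mz=0$.

### 2.1 Fictitious play and opponent samplers

**Definition 1.** An *opponent sampler* is an array of weights $w_{t,s}\ge0$, for $1\le s<t$, with $\sum_s w_{t,s}=1$. A *run* of the sampler on a game is any sequence $a_1,a_2,\ldots\in V$ such that, for $t\ge2$,
$$\sigma_t=\sum_{s<t}w_{t,s}\,e_{a_s},\qquad a_t\in\mathrm{BR}(\sigma_t).$$

All players use the same weights, and the weights do not depend on the game or its size. The initial profile and the tiebreaking are arbitrary. Each timestep costs one best response per player.

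FP is the sampler $w_{t,s}=1/(t-1)$, and it has the following guarantee.

**Theorem 1.** (Robinson, 1951; Shapiro, 1958) Every run of FP on an $m\times n$ 2p0s game satisfies $g(\sigma_t)\le C_{m,n}\,t^{-1/(m+n-2)}$, where $C_{m,n}$ depends only on $m$ and $n$.

AFP uses some of its responses only as intermediate calculations, and so will we. Our samplers work in *epochs*, where epoch $h$ consists of the timesteps $2^h<t\le2^{h+1}$. The *estimate* $\hat\sigma_t$ is the mixture used at the end of the last completed epoch. That is, $\hat\sigma_t=\sigma_{t'}$, where $t'$ is the largest power of two not exceeding $t$.

## 3 Telescoping Fictitious Play

Suppose we hold a mixture $c$ that is close to equilibrium. We can remove a small amount $\eta$ of it, and then ask which replacement would be a best response to the mixture that results. Like AFP, this anticipates the effect of the update. Finding the replacement is itself a zero-sum game, and solving it to accuracy $\delta$ should leave an error of order $\eta\delta$. We can then halve $\eta$ and repeat at the same cost.

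There are two obstacles. First, $c$ may put a little weight on strategies that no equilibrium uses. Small corrections cannot remove that weight, and the sampler cannot tell which strategies these are. Second, the accuracy needed for each correction depends on the unknown game. TFP handles both with one subroutine.

**Lemma 1.** For each integer $k\ge12$ there is a procedure $\mathrm{Solve}_k(p,q)$, with nonnegative vectors $p,q$ as inputs, that computes $P_k$ best responses. Each is a response to a predetermined nonnegative combination of $p$, $q$, $e_{a_1}$ and the procedure's earlier responses. The cost $P_k$ is nondecreasing and polynomially bounded in $k$. For any skew-symmetric $M$ with entries in $[-1,1]$ and any tiebreaking, the output $d$ has two properties.

- **(S1)** It is a predetermined average of best responses to points of $p+\Delta(V)$.
- **(S2)** If $|V|\le k$, it maximizes $\psi(d)=d^\top Mp-g(q+d)$ over $\Delta(V)$ to within $k^{-12}$.

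The proof is in Appendix B.

**Algorithm 1** (epoch $h$ of TFP). Let $K$ be the largest $k\ge12$ with $k^2P_k\le2^h$. If there is none, use the FP weights. Otherwise:

1. Set $b\leftarrow\frac1K\sum_{s=1}^K\mathrm{Solve}_K(K^{-10}e_{a_s},\,0)$.
2. Set $c\leftarrow\frac1K\sum_{s=1}^K\mathrm{Solve}_K(K^3b+K^{-5}e_{a_s},\,0)$.
3. Set $z\leftarrow c$ and $\eta\leftarrow K^{-3}$.
4. For $k=K,K-1,\ldots,12$, repeat $\lfloor2^h/(k^2P_k)\rfloor$ times:
$$\eta\leftarrow\eta/2,\qquad p\leftarrow z/\eta-c,\qquad z\leftarrow z+\eta\,\bigl(\mathrm{Solve}_k(p,p)-c\bigr).$$
5. Respond to $z$ in all remaining timesteps of the epoch.

Lines 1–4 use at most $2^h(\frac16+\frac1{11})$ timesteps, so they fit in the epoch. Line 4 removes less than $K^{-3}$ of $c$ in total, so all weights stay nonnegative. No line depends on the game. After normalizing each combination, Algorithm 1 is therefore an opponent sampler.

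**Theorem 2.** For every 2p0s game and every run of TFP on it, there is $\tau<\infty$ such that
$$g(\hat\sigma_t)\le2^{\,1-t/\tau}\qquad\text{for all }t\ge2 .$$

*Proof.* (Idea) Let $S$ be the set of profiles used by some equilibrium. For each early profile $a_s$, line 1 finds an approximate equilibrium that does about as well against $a_s$ as any equilibrium can. Every profile outside $S$ then loses to the average $b$ by a definite margin. Line 2 repeats the calculation with a large multiple of $b$ added, which keeps those profiles out of $c$ entirely.

Each correction in line 4 halves the error bound, provided that its solver is accurate enough for the game. The solvers are used from most to least accurate. By the time they become inadequate, the weight left to them is exponentially small. Appendix C has the complete proof. ∎

**Remark.** Ordinary FP can serve as the subroutine if $P_k$ is allowed to grow faster than a polynomial. Theorem 2 still holds for that version.

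## 4 Application to games with a unique equilibrium

Almost every 2p0s game has a unique equilibrium $(x^*,y^*)$. For such a game, let $\gamma(A)$ be the largest $\gamma\le1$ such that:

- every positive entry of $x^*$ and $y^*$ is at least $\gamma$;
- every unused pure strategy does at least $\gamma$ worse than the value against the opponent's equilibrium strategy;
- $g(\sigma)\ge\gamma\,\|\bar\sigma-(x^*,y^*)\|_1$ for all $\sigma\in\Delta(V)$.

We have $\gamma(A)>0$, by strict complementarity and because the gap is convex and piecewise linear.

**Theorem 3.** There is an absolute constant $C$ such that, if $A$ has a unique equilibrium, Theorem 2 holds for every run with $\tau\le(2mn/\gamma(A))^C$.

The proof is also in Appendix C. TFP thus reaches gap $\epsilon$ after $\mathrm{poly}(mn/\gamma(A))\log(2/\epsilon)$ best responses, without being told $m$, $n$, $\gamma(A)$ or $\epsilon$. Anagnostides and Sandholm (2024) prove inverse-polynomial bounds on condition measures of this kind for games with Gaussian noise.

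The next proposition shows that the exponential form of the rate is optimal, and that in degenerate games $\tau$ must depend on the run. It is proved in Appendix A.

**Proposition 1.** Fix any sampler, and let $\hat\sigma_t$ be any predetermined mixture of $a_1,\ldots,a_t$.

- (a) For almost every $\theta\in(0,1)$, every run on $A=\mathrm{diag}(1-\theta,\theta)$ has $g(\hat\sigma_t)\ge4^{-t}$ for all large $t$.
- (b) There is a $3\times3$ game in which, for each $t$, some run has $g(\hat\sigma_t)\ge1/t$.

## 5 Application to general-sum games

TFP relies on the zero-sum structure throughout. Exponential convergence does not.

**Theorem 4.** There is one opponent sampler with the following property. For any number of players, any finite strategy sets, and Lebesgue-almost every choice of payoffs, there are $C,c>0$ such that in every run the marginals of $\hat\sigma_t$ are within $Ce^{-ct}$ of a Nash equilibrium for all $t\ge2$.

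*Proof.* (Sketch) View a finite piece of a sampler as a circuit whose gates are best responses. Play can be driven into a minimal set of profiles that is closed under these gates. We show that on such a set, circuits can compute every function. Moreover, one circuit can compute separately prescribed functions in different games, unless their best responses are isomorphic.

A strict best response ignores a small minority of its inputs, so it acts as a vote. Voting extends the previous statement from finitely many games to compact families of games. Finally, the binary expansion of an equilibrium can be generated by a finite rule, which circuits can implement at constant cost per digit. Appendix D gives the complete proof and an explicit genericity condition. ∎

*Table 1: Convergence rates for fixed samplers.*

| Sampler | Games | Rate | Caveats |
|---|---|---|---|
| FP | all 2p0s | $O(t^{-1/(m+n-2)})$ | |
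| AFP | certain cyclic and transitive | $O(t^{-1})$ | |
| TFP | all 2p0s | $2^{1-t/\tau}$ | $\tau$ depends on the run |
| TFP | 2p0s, unique equilibrium | $2^{1-t/\tau}$ | $\tau$ polynomial in $mn/\gamma(A)$ |
| Theorem 4 | almost all finite games | $Ce^{-ct}$ | no bound on $C$ or $c$ |

## 6 Conclusion

A sampler that never observes a payoff can converge exponentially fast, in all two-player zero-sum games and in almost all finite games. The $t^{-1}$ limit for uniform averages therefore does not extend to fixed weights in general. It remains open how small the polynomial in Theorem 3 can be made, and how much of the speedup survives when best responses are only approximated by reinforcement learning.

# Appendix

## A Why the rates cannot be improved

*Proof of Proposition 1.* (a) In equilibrium, the first row has probability $\theta$. If the estimate gives it probability $x$, the gap is at least $\min(\theta,1-\theta)\,|x-\theta|$.

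At time $t$, the number $x$ is a subset sum of $t$ fixed weights, so it lies in a fixed set of at most $2^t$ values. The set of $\theta$ within $3^{-t}$ of these values has measure at most $2(2/3)^t$. The Borel–Cantelli lemma gives the claim.

(b) Let $A_{32}=1$ and $A_{23}=0$, and let all other entries be $1/2$. The gap of $(x,y)$ is $(x_2+y_2)/2$, and every strategy is a best response to strategy 1. Some time $s\le t$ has weight at least $1/t$ in $\hat\sigma_t$. Let both players use strategy 1 before time $s$ and strategy 2 at time $s$. ∎

## B Proof of Lemma 1

Consider the zero-sum game with rows and columns indexed by $V$ and entries
$$M_{ab}+(Mp)_a-(Mq)_b .$$
The row player's best responses to $y$ are $\mathrm{BR}(p+y)$, and the column player's best responses to $x$ are $\mathrm{BR}(q+x)$. The worst-case payoff of a row mixture $d$ is $\psi(d)$. It therefore suffices to find a pair with gap at most $k^{-12}$ and return its row mixture.

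A row with $(Mp)_a<\max Mp-2$ is never a best response, and the same holds for columns. Deleting them does not change the gap of any remaining pair, and it leaves entries in an interval of length 6.

After rescaling, we must reach gap $\epsilon=k^{-12}/6$ in a game with entries in $[0,1]$ and at most $k$ strategies per player. Each player starts with a best response to $e_{a_1}$. By Theorem 1, FP succeeds in a number of steps that depends only on $k$. The following procedure succeeds in polynomially many.

**The procedure.** Fix $T$ and a finite multiset $\Xi$ of vectors in $\{\frac12,\frac32\}^T$. Let $x_1,y_1$ be the starting strategies. In round $t=2,\ldots,T$, the row player computes, for each $\xi\in\Xi$, a best response to the normalization of $\sum_{s<t}\xi_sy_s$. Let $x_t$ be the average of these responses, and define $y_t$ symmetrically. The output is $\frac1T\sum_tx_t$, which satisfies (S1).

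**Regret under random weights.** Fix any payoff vectors $\ell_1,\ldots,\ell_T$ with at most $k$ entries, all in $[0,1]$. Let $\xi$ be uniform on $\{\frac12,\frac32\}^T$, and put $L_t=\sum_{s\le t}\xi_s\ell_s$. Among the maximizers of $L_{t-1}$, let $i_t(\xi)$ be the first one with the smallest value of $\ell_t$.

Write $i=i_t(\xi)$, let $j$ maximize $L_t$, and put $\alpha_s=\ell_s(j)-\ell_s(i)$. Since $L_{t-1}(j)\le L_{t-1}(i)$ and $L_t(j)\ge L_t(i)$,
$$\max L_t-\max L_{t-1}-\xi_t\ell_t(i)=L_t(j)-L_t(i)\le\tfrac32|\alpha_t|\;\mathbf 1\Bigl\{\Bigl|\sum_{s<t}\xi_s\alpha_s\Bigr|\le\tfrac32|\alpha_t|\Bigr\}.$$
We bound the right side by its sum over all unordered pairs $\{i,j\}$.

Erdős (1945) proved that a sum of $u-1$ numbers of absolute value at least $\rho$, with independent uniform signs, lies in a given open interval of length $2\rho$ with probability at most $2^{1-u}\binom{u-1}{\lfloor(u-1)/2\rfloor}\le u^{-1/2}$.

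Fix a pair, and group the times by the integer $r\ge0$ with $|\alpha_t|\in(2^{-r-1},2^{-r}]$. If $t$ is the $u$th time in its group, condition on the weights outside the group and apply Erdős's bound with $\rho=2^{-r-2}$. The indicator then has expectation at most $7/\sqrt u$. So the pair contributes at most $\sum_r\frac32\,2^{-r}\cdot14\sqrt T=42\sqrt T$ over all rounds.

The weight $\xi_t$ has mean 1 and is independent of $i_t(\xi)$. Also, $E\max L_T\ge\max\sum_t\ell_t$. Summing over $t$ gives
$$\max\sum_t\ell_t-\sum_tE\,\ell_t(i_t(\xi))\le21k^2\sqrt T.\tag{1}$$

**Fixing the weights.** The function $i_t(\cdot)$ is determined by an ordering of the strategies and the signs of at most $k^2$ linear forms in $\xi$. An arrangement of $2^T$ hyperplanes in $\mathbb R^T$ has $2^{O(T^2)}$ faces, so a linear form has $2^{O(T^2)}$ possible sign patterns on $\{\frac12,\frac32\}^T$. As the payoff sequence, $t$ and the set of strategies $Q$ vary, there are therefore only $2^{O(k^2T^2)}$ events $\{i_t(\xi)\in Q\}$.

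By Hoeffding's inequality and a union bound, some multiset $\Xi$ of size $O(k^2T^2/\epsilon^2)$ estimates the probability of every such event to within $\epsilon/4$. Fix it once for all games.

Now let $\ell_t$ be the row player's realized payoff vector against $y_t$. Whatever the tiebreaking, the response computed for $\xi$ earns at least $\ell_t(i_t(\xi))$. Hence
$$x_t^\top\ell_t\ge E\,\ell_t(i_t(\xi))-\epsilon/4 .$$
With $T=\lceil(84k^2/\epsilon)^2\rceil$, inequality (1) bounds the row player's average regret by $\epsilon/2$. The same holds for the column player, and the two average regrets add up to the gap of the averaged pair. The cost is at most $2T|\Xi|$, which is polynomial in $k$. We pad it so that $P_k$ is nondecreasing. ∎

## C Proofs of Theorems 2 and 3

Definition 2 and Lemma 2 apply to any skew-symmetric matrix $M$ with entries in $[-1,1]$, indexed by any finite set $V$.

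**Definition 2.** A run is *$k$-regular* if $|V|\le k$ and there are $S\subseteq V$ and $z^\circ\in\Delta(S)$ with the following properties.

- **(R1)** $Mz^\circ$ is zero on $S$ and at most $-1/k$ off $S$.
- **(R2)** If $z\in\Delta(S)$ and $|\lambda|\,g(z)\le1/k$, then some $r\in\Delta(S)$ satisfies $Mr=\lambda Mz$ on $S$.
- **(R3)** Each $a\notin S$ either is one of $a_1,\ldots,a_k$, or satisfies $(Mz)_a\le-1/k$ for every $z\in\Delta(V)$ with $g(z)\le1/k$.

These properties persist, with the same $S$ and $z^\circ$, when $k$ increases.

**Lemma 2.** If $k\ge12$, every $k$-regular run of TFP satisfies $g(\hat\sigma_t)\le2^{1-t/(4k^2P_k)}$ for all $t\ge2$.

*Proof.* Consider an epoch with $k^2P_k\le2^h$, so that $K\ge k$. By (R1), $g(z^\circ)=0$ and $(z^\circ)^\top M\ge0$.

**Step 1: a margin against profiles outside $S$.** Let $0<\theta\le K^{-5}$, and suppose that $d^1,\ldots,d^K\in\Delta(V)$ satisfy
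$$\theta\,(d^s)^\top Me_{a_s}-g(d^s)\ge\theta\,(z^\circ)^\top Me_{a_s}-\frac{\theta}{2K}.\tag{2}$$
We claim that their average $\bar d$ satisfies
$$g(\bar d)\le2\theta,\qquad(M\bar d)_a\le-\frac1{4K^2}\quad\text{for all }a\notin S.\tag{3}$$
Inequality (2) gives $g(d^s)\le2\theta$, so the first bound follows by convexity.

If $a_s\notin S$, then (2), (R1) and $g\ge0$ give $(Md^s)_{a_s}\le-1/(2K)$. Hence
$$(M\bar d)_{a_s}\le-\frac1{2K^2}+2\theta\le-\frac1{4K^2}.$$
The remaining profiles outside $S$ are covered by (R3). This proves (3).

**Step 2: lines 1 and 2.** In line 1, compare each output with $z^\circ$ in (S2). This gives (2) with $\theta=K^{-10}$. So $b$ satisfies (3), with $g(b)\le2K^{-10}$.

In line 2, the objective has the extra term $K^3d^\top Mb$. This term is at most $2K^{-7}$ for every $d$, and it is nonnegative at $z^\circ$. Since $2K^{-7}+K^{-12}\le K^{-6}/2$, we obtain (2) with $\theta=K^{-5}$. So $c$ satisfies (3), with $g(c)\le2K^{-5}$.

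Against any point of $K^3b+K^{-5}e_{a_s}+\Delta(V)$, a profile outside $S$ earns at most $-K/4+2<0$. It is not a best response, because $g\ge0$. By (S1), $c\in\Delta(S)$.

**Step 3: the corrections.** Number the iterations of line 4 by $i\ge1$, and let $d_i$ be the output of the $i$th solve. With $z_0=c$ and $\eta_i=K^{-3}2^{-i}$, we have
$$p_i=z_{i-1}/\eta_i-c,\qquad z_i=\eta_i(p_i+d_i).$$
Every point of $\eta_i(p_i+\Delta(V))$ is a mixture that gives $c$ weight at least $1-K^{-3}$. By (3), all profiles outside $S$ earn a negative payoff against it. It follows inductively that $p_i$, $d_i$ and $z_i$ are supported on $S$.

Let $N$ be the number of iterations whose solver has index at least $k$. These iterations come first, and $N\ge\lfloor2^h/(k^2P_k)\rfloor\ge1$. We show by induction that
$$g(z_i)\le3\eta_ik^{-12}\qquad\text{for }1\le i\le N.\tag{4}$$

First, $3g(z_{i-1})/\eta_i\le1/k$. For $i=1$ the left side is at most $12K^{-2}$, and for $i>1$ it is at most $18k^{-12}$ by the induction hypothesis. Also, $3g(c)\le1/k$. By (R2), there are $r',r''\in\Delta(S)$ with
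$$Mr'=3Mc\quad\text{and}\quad Mr''=-3Mz_{i-1}/\eta_i\qquad\text{on }S.$$
Put $r=(z^\circ+r'+r'')/3$. Then $M(p_i+r)$ is zero on $S$ and negative off $S$. Therefore
$$\psi(r)=r^\top M(p_i+r)-g(p_i+r)=0,$$
and (S2) gives $\psi(d_i)\ge-k^{-12}$.

Let $v=g(p_i+d_i)\mathbf 1-M(p_i+d_i)$, which is nonnegative. We have $d_i^\top v=-\psi(d_i)\le k^{-12}$. Since $M(p_i+r)$ vanishes on $S$,
$$(d_i-r)^\top v=-(d_i-r)^\top M(d_i-r)=0 .$$
Finally, $(z^\circ)^\top M(p_i+d_i)=0$ by (R1), and $z^\circ\le3r$. Hence
$$g(p_i+d_i)=(z^\circ)^\top v\le3r^\top v=3d_i^\top v\le3k^{-12},$$
which is (4).

**Step 4: the remaining iterations.** Whatever the later solvers return, they change each entry of $Mz$ by at most $2\sum_{i>N}\eta_i\le2\eta_N$. The final mixture therefore has gap at most
$$3\eta_N\le2^{-N}\le2^{1-2^h/(k^2P_k)}.$$
In epochs with $k^2P_k>2^h$, the last bound holds trivially because the gap is at most 1. If $h$ is the last epoch completed by time $t$, then $2^h>t/4$, and the lemma follows. ∎

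*Proof of Theorem 2.* Restrict $M$ to the profiles that occur in the run. The run is still a run for the restricted matrix. The gap of every estimate is unchanged, because the run contains a best response to that estimate. It suffices to show that the restricted run is $k$-regular for large $k$.

Tucker (1956) proved that every skew-symmetric $M$ has a probability vector $z^\circ$ with $Mz^\circ\le0$ and $z^\circ-Mz^\circ>0$ in every coordinate. Let $S$ be its support. Since $(z^\circ)^\top Mz^\circ=0$, (R1) holds for large $k$. So does (R3), since every remaining profile occurs in the run.

For (R2), let $M_S$ be the restriction of $M$ to $S$, and take $z\in\Delta(S)$. The entries of $M_Sz$ are at most $g(z)$, and their $z^\circ$-weighted average is zero. Hence
$$\|M_Sz\|_\infty\le g(z)\big/\min_{a\in S}z^\circ_a .$$
The point $0=M_Sz^\circ$ lies in the relative interior of the polytope $M_S\Delta(S)$. That polytope therefore contains every sufficiently short vector in its linear span, which gives (R2) for large $k$. ∎

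*Proof of Theorem 3.* Write $\gamma=\gamma(A)$ and $k=\max\{12,mn,\lceil2/\gamma^2\rceil\}$. Let $z^\circ$ be the product of $x^*$ and $y^*$, and let $S$ be its support. Property (R1) follows from the definition of $\gamma$.

If $g(z)\le1/k$, then $\|\bar z-\bar z^\circ\|_1\le\gamma/2$. So $Mz\le-\gamma/2$ off $S$, which gives (R3).

If $z\in\Delta(S)$ and $|\lambda|g(z)\le1/k$, then $|\lambda|\,\|\bar z-\bar z^\circ\|_1\le\gamma$. So $\bar z^\circ+\lambda(\bar z-\bar z^\circ)$ is a pair of strategies within the equilibrium supports. Their product is the $r$ required by (R2).

Every run is thus $k$-regular, and Lemma 2 gives $\tau=4k^2P_k$. ∎

## D Proof of Theorem 4

In this appendix, $i$ and $j$ denote players and $u_i$ is a payoff function. We identify pure profiles with the vertices of the polytope of mixed profiles, and write $\mathrm{BR}(x)$ for a mixed profile $x$.

A *circuit* takes pure profiles as inputs. Each of its finitely many gates is a best response to a fixed mixture of inputs and earlier gates, and one gate or input is its output. The same circuit can be run on any game.

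### D.1 Generic games

Order each player's strategies. A *difference polynomial* of player $i$ is $\ell(x)=u_i(s,x_{-i})-u_i(s',x_{-i})$, where $s<s'$. For a product set $I=\prod_iI_i\subseteq V$, let $L_I(x)$ list the differences $u_i(s,x_{-i})-u_i(\min I_i,x_{-i})$ over all $i$ and all $s\in I_i\setminus\{\min I_i\}$.

**Definition 3.** A game is *generic* if it has two properties.

- **(G1)** For every $T\subseteq V$ and $x\in\operatorname{conv}T$, the restriction of $L_{\mathrm{BR}(x)}$ to the affine hull $\operatorname{aff}T$ has surjective derivative at $x$.
- **(G2)** No difference polynomial vanishes at a pure profile. The ratios $\ell(a)/\ell(b)$, indexed by $i$, $s<s'$ and ordered pairs $a_{-i}\ne b_{-i}$, are pairwise distinct.

Almost every game is generic. Indeed, (G2) fails only on finitely many proper algebraic sets. For (G1), adding a constant to each $u_i(s,\cdot)$ translates $L_I$ by an arbitrary vector. By the theorems of Sard and Fubini, zero is then a regular value of every restriction $L_I|_{\operatorname{aff}T}$ for almost all payoffs. From now on, all games are generic.

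We use three facts repeatedly.

- **(F1)** Every $b\in\mathrm{BR}(\sigma)$ is the unique best response to distributions arbitrarily close to $\sigma$ with the same support. This follows from (G1) applied to that support.
- **(F2)** A difference polynomial of player $i$ takes distinct values at distinct $a_{-i}$. Otherwise two ratios in (G2) would equal 1.
- **(F3)** Let $f$ be an irreducible real polynomial with $f(x)=0$ and $\nabla f(x)\ne0$. Then $f$ divides every polynomial that vanishes on the zeros of $f$ near $x$. Otherwise their common zeros would have codimension at least two.

### D.2 Sinks

Given games $G_1,\ldots,G_N$, call a distribution on $V_1\times\dots\times V_N$ *strict* if its projection to each game has a unique best response. The tuple of these is its *response*. A nonempty set $R$ of tuples is *closed* if it contains the response to every strict distribution on $R$.

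The smallest closed set containing some given tuples consists of the outputs of the circuits that use only strict distributions on those inputs. By (G2), any distribution becomes strict when moved slightly toward a point mass, and a small move preserves unique best responses. Hence projections of closed sets are closed.

A *sink* is a pair $(G,T)$ in which $T\subseteq V$ is a minimal closed set of the single game $G$. By (F1), all best responses to mixtures on $T$ lie in $T$, so play cannot leave $T$ under any tiebreaking. If $|T|=1$, its element is a Nash equilibrium.

**Lemma 3.** Each game has a one-input circuit with rational weights that sends every profile into a sink.

*Proof.* Take $|V|$ copies of the game and the tuple that lists all profiles. Let $R$ be a minimal closed subset of the closed set generated by this tuple. Each projection of $R$ is minimal, because the preimage in $R$ of a closed subset of the projection is closed. Any element of $R$ is the output of a circuit that uses only strict distributions, and the weights of that circuit can be perturbed to be rational. ∎

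Until the final proof, all sinks have $|T|\ge2$. Write $X=\operatorname{conv}T$, and take interiors relative to affine hulls. A player is *active* if the player uses at least two strategies in $T$. For $B\subseteq T$, let $B^+$ be the set of unique best responses to points of $\operatorname{conv}B$.

A *wall point* is an interior point $x$ of $X$ with exactly two best responses $a,b$. These differ for just one player $i$, and we call $\{a,b\}$ an *edge* of $i$. Near $x$, the response is determined by the sign of a difference polynomial of $i$. By (G1), its gradient on $\operatorname{aff}X$ is nonzero there.

**Lemma 4.** Every sink has the following properties.

- (a) The edges connect $T$. There are at least two active players, and each has an edge.
- (b) The difference polynomials of active players are irreducible on $\operatorname{aff}X$.
- (c) There are a product set $I\subseteq T$ and a point $x_0$ interior to $\operatorname{conv}I$ such that $\mathrm{BR}(x_0)=I$ and $L_I|_{\operatorname{aff}I}$ has invertible derivative at $x_0$.
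- (d) Some interior point of $X$ has best response set $I$. The chain $I\subseteq I^+\subseteq I^{++}\subseteq\cdots$ reaches $T$.

*Proof.* (a) Minimality gives $T^+=T$. By (G1), the interior points with three or more best responses form a relatively closed set of codimension at least two. The other interior points therefore form a connected set. On this set, the component of the edge graph that contains $\mathrm{BR}(x)$ is locally constant. So the graph is connected, and every active player has an edge. The polynomial of that edge is nonconstant on $X$, so another player is active too.

(b) The edges span the directions of $X$, and each involves only one player. So $\operatorname{aff}X$ is the product of its projections to the players. On it, a difference polynomial of an active player is nonconstant by (F2), and is affine in each opponent's strategy.

In a nontrivial factorization, the two factors would involve disjoint sets of opponents. The ratio obtained by changing a strategy in the first set would then not depend on the strategies in the second. This contradicts (G2).

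(c) Kakutani's theorem gives $x_0\in X$ with $x_0\in\operatorname{conv}I$, where $I=\mathrm{BR}(x_0)$. Apply (G1) to the product $I'\subseteq I$ of the supports of $x_0$. Counting dimensions gives $I'=I$ and invertibility.

(d) Fix an interior point $x_1$ of $X$. For small $\eta>0$, the implicit function theorem gives $x\in\operatorname{conv}I$ near $x_0$ with $L_I((1-\eta)x+\eta x_1)=0$. The point $(1-\eta)x+\eta x_1$ is as required. By (F1), $I\subseteq I^+$. The chain therefore increases to a closed set, which must be $T$. ∎

### D.3 Different sinks are independent

An *isomorphism* of sinks is a bijection $\rho:T'\to T$ such that $\mathrm{BR}(\rho\sigma)=\rho\,\mathrm{BR}(\sigma)$ for all $\sigma\in\Delta(T')$. Here $\rho\sigma$ is the image distribution. The graph of an isomorphism is closed.

**Lemma 5.** Let $H=T_1\times\dots\times T_N$ be a product of sinks, let $T$ be a sink, and suppose that the graph of $\pi:H\to T$ is closed. Then $\pi(h)=\rho(h_k)$ for some $k$ and some isomorphism $\rho:T_k\to T$.

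Moreover, each active player of $T$ has a difference polynomial $\ell$ such that, on $T_k$, the function $\ell\circ\rho$ is a nonzero multiple of a difference polynomial of an active player of $T_k$.

*Proof.* The image of $\pi$ is closed, so it equals $T$. Thus $\pi$ induces an affine map from $\Delta(H)$ onto $X$.

Take an active player $i$ and a wall point with edge $\{a,b\}$ of $i$ and polynomial $\ell$. Choose an interior point $\sigma$ of $\Delta(H)$ that maps to this wall point. The pullback $f$ of $\ell$ to $\Delta(H)$ is irreducible and has nonzero gradient at $\sigma$.

No zero of $f$ near $\sigma$ is strict for $G_1,\ldots,G_N$. If one were, its response $h$ would persist on both sides of $\{f=0\}$, and the graph would contain both $(h,a)$ and $(h,b)$.

So the product of the pullbacks of all difference polynomials of active players in $T_1,\ldots,T_N$ vanishes on these zeros. By (F3) and Lemma 4(b), $f$ is proportional to one of them. Say that it comes from the polynomial $\ell'$ of player $i'$ in game $k$. Evaluating at vertices gives $\ell(\pi(h))=\lambda\ell'(h_k)$ with $\lambda\ne0$. By (F2),
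$$\pi(h)_{-i}\ \text{ and }\ (h_k)_{-i'}\ \text{ determine each other.}\tag{5}$$

The polynomial $f$ is not proportional to one from another game. By (F3), it has a zero near $\sigma$ at which no game other than $k$ has a tie. Strict points on the two sides of that zero give responses $h,h'$ that agree outside coordinate $k$, with $\pi(h)=a$ and $\pi(h')=b$.

Let $j\ne i$ be active. Statement (5) also holds for $j$, with some game and some player $j'$. Since $a_{-j}\ne b_{-j}$, that game must again be $k$. Since $a_{-i}=b_{-i}$, we also have $j'\ne i'$. Combining (5) for $i$ and $j$ shows that $\pi(h)$ and $h_k$ determine each other. Hence $\pi(h)=\rho(h_k)$ for a bijection $\rho$.

The graph of $\rho$ is a projection of a closed set, so it is closed. Let $\sigma\in\Delta(T_k)$ and $b\in\mathrm{BR}(\sigma)$. By (F1), there are distributions tending to $\sigma$ with unique response $b$, and we may perturb them so that their images are strict too. Taking limits gives $\rho(b)\in\mathrm{BR}(\rho\sigma)$. The reverse inclusion follows by symmetry. ∎

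**Lemma 6.** Let $R$ be a closed subset of a product of sinks $T_1\times\dots\times T_N$. Either $R$ is the whole product, or there are $k\ne l$ and an isomorphism $\rho$ with $h_l=\rho(h_k)$ for all $h\in R$.

*Proof.* We use induction on $N$. The case $N=1$ is minimality. Suppose that the second alternative fails. Then $R$ projects onto $H=T_1\times\dots\times T_{N-1}$ and onto $T=T_N$.

Call $a,b\in T$ *linked* if $(h,a),(h,b)\in R$ for some $h\in H$. By Lemma 5, $R$ is not the graph of a function, so two distinct profiles are linked. Define
$$P=\operatorname{conv}\{(e_h,a):(h,a)\in R\}\subseteq\Delta(H)\times X .$$

**Step 1: every edge is linked.** Suppose that $a,b$ are linked and $a_{-i}\ne b_{-i}$. We show that every edge of $i$ is linked.

Take a wall point $x$ of that edge, with polynomial $\ell$. By (F2), the derivative of $\ell$ in direction $a-b$ is a nonzero polynomial, and it has lower degree than $\ell$. By (F3), we can move $x$ along the wall so that this derivative is nonzero at $x$.

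Choose $\sigma$ such that $(\sigma,x)$ is in the relative interior of $P$. For small $\eta$, both points $(\sigma,x\pm\eta(a-b))$ lie in $P$, and their unique responses in the last game are the two ends of the edge. Move both points by the same small amount toward one vertex of $P$, so that their common first component becomes strict. Since $R$ is closed, the edge is linked.

The original linked pair differs for some player $j$, so all edges of the other active players are linked. Applying the same argument to one of those edges links the edges of $j$.

**Step 2: $R$ contains a product.** By Step 1 and Lemma 4(a), $P$ has full dimension in $\Delta(H)\times X$. Let $I_k$ be given by Lemma 4, and put $I_H=I_1\times\dots\times I_{N-1}$.

By Lemma 4(d), some interior product distribution $\sigma^\circ\in\Delta(H)$ has best response set $I_k$ in each game $k<N$. Choose $x$ with a unique response $b$ such that $(\sigma^\circ,x)$ is interior to $P$. Perturbing $\sigma^\circ$ by (F1) shows that $I_H\times\{b\}\subseteq R$.

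So the set $B=\{b\in T:I_H\times\{b\}\subseteq R\}$ is nonempty. If $R$ contains a product $\prod_kB_k$, then taking product distributions shows that it contains $\prod_kB_k^+$. Since $I_k\subseteq I_k^+$, this gives $B^+\subseteq B$, and so $B=T$.

Thus $R$ contains $I_1\times\dots\times I_N$. Iterating the operation $+$ and using Lemma 4(d) shows that $R$ is the whole product. ∎

### D.4 A finite rule for the digits of an equilibrium

**Lemma 7.** Let $(G_0,T)$ be a sink, with $I$ as in Lemma 4. There are a finite set $\Gamma$ of rational points of $\operatorname{conv}I$ and a map $D:T^\Gamma\to\Gamma$ with the following property for every game $G$ near $G_0$. For $n=0,1,\ldots$, choose any
$$b_{n,v}\in\mathrm{BR}\Bigl(\sum_{s<n}2^{-s-1}d_s+2^{-n}v\Bigr)\quad(v\in\Gamma),\qquad d_n=D\bigl((b_{n,v})_{v\in\Gamma}\bigr).$$
Then all $b_{n,v}$ lie in $I$. For each $n$, there is $r_n\in\operatorname{conv}I$ such that $\sum_{s<n}2^{-s-1}d_s+2^{-n}r_n$ is a Nash equilibrium of $G$.

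*Proof.* Let $J$ be the invertible derivative in Lemma 4(c), and use the norm $|w|=\|Jw\|_\infty$. Choose $\kappa>0$, and then a neighborhood of $G_0$, so small that the ball $B\subseteq\operatorname{aff}I$ of radius $33\kappa$ about $x_0$ lies in $\operatorname{conv}I$ and every game in the neighborhood satisfies the following:

- all best responses to points of $B$ lie in $I$;
- $\|L_I(x)-L_I(x')-J(x-x')\|_\infty\le|x-x'|/44$ for $x,x'\in B$;
- $L_I$ has a zero $x^*$ with $|x^*-x_0|\le11\kappa$.

The last condition is available by the implicit function theorem, and $x^*$ is an equilibrium. Let $\Gamma\subseteq B$ be a finite rational $\kappa$-net of $B$, and let $a^0=(\min I_i)_i$.

Call a point $r$ with $|r-x_0|\le11\kappa$ *consistent* with a list $(b_v)$ if, for every $v\in\Gamma$,
$$\max J(v-r)<-\kappa\ \Rightarrow\ b_v=a^0,\qquad b_v=a^0\ \Rightarrow\ \max J(v-r)\le\kappa .$$
Suppose that $r$ and $r'$ are both consistent. Some $v\in\Gamma$ has every entry of $J(v-r)$ in $[-4\kappa,-2\kappa]$. Then $b_v=a^0$, so $\max J(r-r')\le5\kappa$. By symmetry, $|r-r'|\le5\kappa$.

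Define $D$ by choosing a consistent $\hat r$ and returning a point of $\Gamma$ within $\kappa$ of $2\hat r-x_0$. If no point is consistent, the value is arbitrary. This definition does not depend on $G$.

Put $r_0=x^*$ and $r_{n+1}=2r_n-d_n$, so that $x^*=\sum_{s<n}2^{-s-1}d_s+2^{-n}r_n$. Suppose that $|r_n-x_0|\le11\kappa$. The mixture used for $v$ is $x^*+2^{-n}(v-r_n)$, which lies in $B$. At that point, $2^nL_I$ is within $\kappa$ of $J(v-r_n)$. Hence $r_n$ is consistent with the responses, and
$$|r_{n+1}-x_0|\le2|r_n-\hat r|+\kappa\le11\kappa .$$
By induction, every $r_n$ lies in $B$. ∎

### D.5 One circuit for many games

For a sink $(G_0,T)$, let $F:T\to T$ send each profile to its unique best response. Let $T^0$ be the set of periodic points of $F$, and put $T^{l+1}=(T^l)^+$. Since $T^0\subseteq T^1$, these sets increase to $T$. For each $l$ and each $b\in T^{l+1}$, fix a rational mixture on $T^l$ with unique response $b$. Only finitely many mixtures are needed.

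Choose an open ball about $G_0$ so small that Lemma 7 applies throughout it and:

- **(U1)** for some $N\ge2$, any mixture with weight at least $1-1/N$ on $a\in T$ has unique response $F(a)$;
- **(U2)** the fixed rational mixtures keep their unique responses;
- **(U3)** a ratio in (G2) for one game in the ball equals a ratio for another only if their indices agree.

Let $U$ be the set of sinks $(G,T)$ with $G$ in this ball.

Any isomorphism $\rho$ between members of $U$ is the identity on $T$. To see this, fix an active player $i$ and $a\in T$. Lemma 5 gives $\ell\circ\rho=\lambda\ell'$, where $\ell$ belongs to $i$. By Lemma 4(a) and (F2), there is $b\in T$ with $\ell'(b)\ne\ell'(a)$. Then
$$\ell(\rho a)/\ell(\rho b)=\ell'(a)/\ell'(b)\ne1,$$
so (U3) gives $(\rho a)_{-i}=a_{-i}$. Using a second active player gives $\rho a=a$.

Countably many such sets $U_1,U_2,\ldots$ cover the sinks of all sizes. Let the *cell* $C_m$ consist of the members of $U_m$ that are not isomorphic to any member of an earlier set. Every sink is isomorphic to a member of some cell, and members of different cells are not isomorphic.

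Being generic, being a sink and being isomorphic are first-order conditions on the payoffs. By the Tarski–Seidenberg theorem (Bochnak, Coste and Roy, 1998), each cell is semialgebraic, and hence a countable union of compact sets. We can therefore write the disjoint union of the cells as an increasing union of compact sets $\Omega_2\subseteq\Omega_3\subseteq\cdots$, each meeting finitely many cells.

**Lemma 8.** Fix $k$ and $r\ge1$. For each cell $C_m$ that meets $\Omega_k$, with profile set $T_m$, prescribe any function $f_m$ from $r$-tuples in $T_m$ to $T_m$. Then one circuit computes $f_m$ on every member of $C_m\cap\Omega_k$, for every $m$ and under any tiebreaking.

*Proof.* Let $Z$ be the compact space of pairs consisting of a sink in $\Omega_k$ and an input tuple. Choose one $N$ for which (U1) holds in all the relevant cells.

**Step 1: any $N$ points.** Take $N$ points of $Z$. If an isomorphism carries one of them to another, including its inputs, then the two lie in the same cell and the isomorphism is the identity. They have the same prescribed output and behave identically in every circuit, so we may discard one of them.

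By Lemma 6, the inputs at the remaining points generate the whole product of their sinks. Some circuit therefore gives the prescribed output at all $N$ points and uses only strict distributions there. It remains correct on an open set $O\subseteq Z$ containing those points.

The sets $O^N$ cover the compact space $Z^N$. By the Lebesgue number lemma, we can partition $Z$ into finitely many pieces so that any $N$ pieces admit a common correct circuit.

**Step 2: voting.** Suppose that each $f_m$ takes values in $T_m^0$. Let $L$ be a common multiple of the cycle lengths of the maps $F$. Consider the circuit that responds to the average of $N$ inputs and then takes $L-1$ further responses, each to the previous gate. If all inputs but at most one equal a periodic profile $a$, then by (U1) it outputs $F^L(a)=a$.

Suppose that any $n\ge N$ pieces admit a correct circuit. Given $n+1$ pieces, omit each of the first $N$ in turn and take a circuit that is correct on the rest. At any point of these pieces, at most one of the $N$ circuits is wrong. Feeding them into the vote gives a circuit that is correct on all $n+1$ pieces. By induction, one circuit is correct on $Z$.

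**Step 3: arbitrary values.** Suppose that the lemma holds for functions with values in the sets $T_m^l$, and let each $f_m$ take values in $T_m^{l+1}$. Write the fixed mixtures of (U2) with a common denominator $Q$. Then the value of $f_m$ is the unique response to the average of the values of $Q$ functions into $T_m^l$. Compute those functions and add one gate. Induction on $l$ completes the proof. ∎

### D.6 The sampler

*Proof of Theorem 4.* We first show that, for each $k$, one round of Lemma 7 can be carried out on all of $\Omega_k$ by the same gates.

Pad the lists $\Gamma$ of the relevant cells to a common length $r$ by repetition. Write each of their points as an average of $Q$ elements of the corresponding set $I$, with a common $Q$. By Lemma 8, one-input circuits produce all these elements. Then $r$ gates produce the responses $b_{n,v}$. Finally, $Q$ circuits with $r$ inputs produce elements of $I$ whose average is $d_n$.

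The number $P'_k$ of gates in a round does not depend on $n$. For a given sink, the rule being implemented is the same at every level $k$ whose set $\Omega_k$ contains it.

List all one-input circuits with rational weights as $\Phi_0,\Phi_1,\ldots$, allowing repetitions and the empty circuit, so that $\Phi_h$ has at most $2^h/4$ gates. Epoch $h$ takes $a_{2^h}$ as its only input and proceeds as follows.

1. Apply $\Phi_h$, obtaining a profile $a$.
2. Starting from $a$, generate successive digits $d_0,d_1,\ldots$. For $k=h,h-1,\ldots,2$, perform $\lfloor2^h/(k^2P'_k)\rfloor$ rounds with the gates for $\Omega_k$.
3. If $n^*$ digits were generated, respond in all remaining timesteps to $\sum_{s<n^*}2^{-s-1}d_s+2^{-n^*}e_a$, where each $d_s$ stands for its average of gates.

The first two parts fit in the epoch because $\frac14+\sum_{k\ge2}k^{-2}<1$. This defines one sampler, independent of the game.

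Fix a generic game. By Lemma 3, there is an epoch, depending only on the game, after which every run stays in one sink. If that sink is a single profile, the later estimates are exact equilibria.

Otherwise the sink is isomorphic to a member of some $\Omega_k$. The game has finitely many sinks, so one $k$ serves for all of them. The isomorphism maps each later epoch to a valid execution on that member of $\Omega_k$. For $h\ge k$, the first $n=\lfloor2^h/(k^2P'_k)\rfloor$ digits of this execution follow the rule of Lemma 7.

The later digits and $e_a$ have total weight $2^{-n}$. By Lemma 7, replacing them with a suitable distribution on $I$ gives a distribution supported on its own best responses. Isomorphisms preserve this property and preserve $\ell_1$ distances.

So, in the original game, the final mixture of epoch $h$ is within $2^{1-n}$ of a distribution whose marginals form a Nash equilibrium. The last epoch completed by time $t$ has $2^h>t/4$. This gives the bound $Ce^{-ct}$ for large $t$, with $c=(\ln2)/(4k^2P'_k)$. Enlarging $C$ covers the earlier times. ∎
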